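\documentclass[graybox]{svmult}

\usepackage{newtxtext}
\usepackage[varvw]{newtxmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Id}{\mathrm{Id}}
\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}

\begin{document}

\title*{Sparse Phaseless Sampling of Almost Every Signal with an Arbitrary Window Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sparse Phaseless Sampling with Arbitrary Windows}
\institute{}
\maketitle

\abstract{We study sampled short-time Fourier transform phase retrieval in $L^2(\R^d)$ without any assumption on the decay of the window, its smoothness, or the zeros of its ambiguity function. For every nonzero square-integrable window we find a locally finite set on which the spectrogram determines almost every signal up to a global phase. Here ``almost every'' holds both in the sense of prevalence and in the sense of Baire category, and the competing signals range over all of $L^2(\R^d)$. If the window is not a Schwartz function, then for any $\varepsilon>0$ it suffices to take $O(R^{2d+\varepsilon})$ samples in the ball of radius $R$. If in addition the window or its Fourier transform decreases rapidly, then $O(R^{d+\varepsilon})$ samples suffice, so the sampling set can have density zero.}

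\section{Introduction}\label{sec:1}

Detectors used in diffraction imaging record the intensity of a wave and lose its phase. In ptychography, and also in audio processing, the recorded quantity is the modulus of the short-time Fourier transform (STFT)
$$V_gf(x,\omega)=\int_{\R^d}f(t)\overline{g(t-x)}e^{-2\pi i\omega\cdot t}\,dt$$
of a signal $f$ with respect to a window $g$. Given $g$, we say that a set $\Lambda\subset\R^{2d}$ \emph{determines} $f$ if every $h\in L^2(\R^d)$ with $|V_gh|=|V_gf|$ on $\Lambda$ has the form $h=e^{i\alpha}f$ with $\alpha\in\R$.

Two obstructions are well known. No lattice determines all signals, whatever the window \cite{AW,GLbarrier}. Also, if the ambiguity function $V_gg$ vanishes on a large set, then even $\Lambda=\R^{2d}$ may fail to determine all signals. This happens for every compactly supported or band-limited window; see \cite{holes}.

The positive results that we know of for a single window and arbitrary signals rest on analyticity. Grohs and Liehr \cite{GLroot} proved that fine square-root lattices determine all signals for a class of entire windows with Gaussian decay. Sets of finite density were found for the Gaussian by Grohs, Liehr and Rathmair \cite{GLR}. Uniformly discrete sets were found for polynomials times a Gaussian by de Dios Pont, Greilhuber, Liehr and Taylor \cite{dDGLT}. Guan and Okoudjou \cite{GO} asked how the sampling set has to change when the decay of the window is weakened. For $d=1$ and $|\hat g(\xi)|\le Ce^{-a|\xi|^m}$ with $m>1$, they proposed the root lattice with coordinates $\pm\tau_1j^{(m-1)/m}$ and $\pm\tau_2k^{1/m}$. This lattice has about $R^{m+m/(m-1)}\ge R^4$ points in the ball of radius $R$.

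We treat this question for every window and almost every signal. For finite sequences, a theorem on almost all signals is due to Jaganathan, Eldar and Hassibi \cite{JEH}. In $L^2(\R)$ the closest result is that of Wellershoff \cite{W}, who showed for the Gaussian window that suitable lattices determine a dense set of signals.

Recall that a Borel set $\mathcal U\subset L^2(\R^d)$ is \emph{prevalent} if there is a random vector $v$ with compactly supported law such that, for every $f_0\in L^2(\R^d)$, we have $f_0+v\in\mathcal U$ almost surely \cite{C,HSY}. In finite dimensions this means that $\mathcal U$ has full Lebesgue measure. We say that $\Lambda$ determines \emph{almost every signal} if it determines every element of a Borel set which is both prevalent and residual. A function $u$ is \emph{rapidly decreasing} if $\int|t|^N|u(t)|^2dt<\infty$ for all $N\ge0$.

\begin{theorem}\label{thm:sparse}
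Let $g\in L^2(\R^d)$ be a window which is not a Schwartz function, and let $\varepsilon>0$.
\begin{enumerate}
\item There is a set $\Lambda$ which determines almost every signal and satisfies
$$\#\big(\Lambda\cap B(0,R)\big)=O(R^{2d+\varepsilon}).$$
\item If $g$ or $\hat g$ is rapidly decreasing, then $\Lambda$ can be chosen with
$$\#\big(\Lambda\cap B(0,R)\big)=O(R^{d+\varepsilon}).$$
\end{enumerate}
\end{theorem}

The second statement covers the rectangular window, the Hann window, and every non-Schwartz window in the class of \cite{GO}. An example is $\hat g(\xi)=e^{-a|\xi|^m}$ when $m$ is not an even integer. For $d=1$ the count $R^{m+m/(m-1)}$ is thus replaced by $R^{1+\varepsilon}$, for almost every signal. With the Gaussian window, so sparse a set determines no signal at all (Remark~\ref{rem:sharp}). In this sense, weaker decay reduces the number of samples.

The sets in Theorem~\ref{thm:sparse} are adapted to $g$. Our second theorem includes all windows, and uses one family of sets for all of them. For $\gamma>1$ put
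$$\Lambda_\gamma=\bigcup_{j\ge1}\big\{z\in2^{-\gamma j}\Z^{2d}:\ 2^j\le|z|\le2^{j+2}\big\}.$$
This set has $O(R^{2d(1+\gamma)})$ points in $B(0,R)$. The limiting case $\gamma=1$ corresponds to the count of a square-root lattice.

\begin{theorem}\label{thm:all}
Let $0\ne g\in L^2(\R^d)$ and $\gamma>1$.
\begin{enumerate}
\item For Lebesgue almost every $A\in GL(2d,\R)$, the set $A\Lambda_\gamma$ determines almost every signal. This remains true after any bounded part of $A\Lambda_\gamma$ is removed.
\item If $g$ is a Schwartz function, then every set $\Lambda$ with $\dist(z,\Lambda)=O(|z|^{-\gamma})$ as $|z|\to\infty$ determines almost every signal.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:every}
In neither theorem can ``almost every'' be replaced by ``every''. Suppose that $\hat g$ is supported in $B(0,\delta)$. Then $V_gu(x,\omega)=0$ whenever $\dist(\omega,\operatorname{supp}\hat u)>\delta$. If $u_1$ and $u_2$ have spectra more than $2\delta$ apart, then $u_1+u_2$ and $u_1-u_2$ have the same spectrogram. Such windows satisfy the decay hypothesis of \cite[Theorem~1]{GO}, so that theorem needs a further assumption.
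\end{remark}

The idea of the proof is that of off-axis holography \cite{LU}. A weak Gaussian atom placed at a distant point $p$ of phase space interferes with the bulk of the signal through the tail of the window. The fringes have spacing about $1/|p|$, and they depend linearly on the bulk. We show that almost every signal contains infinitely many such atoms, that every competitor must contain them too, and that the fringes can be read from the samples. A window outside the Schwartz class has a polynomially large tail along a sequence of points, and then a small patch of samples around each of these points is enough. The argument gives no stability estimate, and it does not decide whether a prescribed signal, such as a compactly supported one, is determined.

Section~\ref{sec:2} collects identities for the STFT and proves two lemmas on reference atoms. In Section~\ref{sec:3} we treat non-Schwartz windows (Proposition~\ref{prop:rough}) and Schwartz windows (Proposition~\ref{prop:smooth}), and then deduce the two theorems.

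\section{Preliminaries}\label{sec:2}

We normalize $\|g\|=1$, where $\|\cdot\|$ is the $L^2$ norm. The notation $O(r^{-\infty})$ means $O(r^{-N})$ for every $N$. Constants may depend on $g$, on the signals under discussion, and on the fixed parameters.

\subsection{Identities for the Short-time Fourier Transform}

For $z=(x,\omega)$ and $z'=(x',\omega')$ put
$$\sigma(z,z')=\omega\cdot x'-x\cdot\omega',\qquad \rho(z)f(t)=e^{2\pi i\omega\cdot(t-x/2)}f(t-x).$$
Then
\begin{equation}\label{eq:weyl}
\rho(z)\rho(z')=e^{\pi i\sigma(z,z')}\rho(z+z').
\end{equation}
From now on $V_gf(z)=\langle f,\rho(z)g\rangle$, which changes the STFT only by a unimodular factor. We write $\cA f=V_ff$ and $\widetilde F(\zeta)=\int F(z)e^{2\pi i\sigma(z,\zeta)}dz$.

The standard facts below can be found in \cite{G}. The function $V_gf$ is continuous and vanishes at infinity, and $\|V_gf\|_2=\|f\|\|g\|$. The function $\cA f$ determines $f$ up to a global phase. The orthogonality relations and \eqref{eq:weyl} give
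\begin{equation}\label{eq:moyal}
\big(V_gf\cdot\overline{V_{g'}f'}\big)^{\sim}=V_{f'}f\cdot\overline{V_{g'}g}.
\end{equation}
For two signals $f,h$ we always write
\begin{equation}\label{eq:D}
D=|V_gf|^2-|V_gh|^2,\qquad S=\cA f-\cA h,\qquad\text{so that}\qquad \widetilde D=S\,\overline{\cA g}.
\end{equation}
Both $S$ and $\cA g$ are bounded and square-integrable, so $D$ and $\widetilde D$ are integrable. With $\varpi(\delta)=\sup_{|w|\le\delta}\|\rho(w)g-g\|$, which tends to $0$ as $\delta\to0$, we have
\begin{equation}\label{eq:cont}
|D(z)-D(z')|\le C\varpi(|z-z'|).
\end{equation}

Let $\varphi(t)=2^{d/4}e^{-\pi|t|^2}$. Then $\cA\varphi(z)=e^{-\pi|z|^2/2}$, and $e^{\pi|z|^2/2}V_\varphi f(z)$ is an entire function of $x-i\omega$. We measure the tail of the window by
$$G=V_\varphi g,\qquad \tau(r)=\|G\|_{L^2(|q|>r)}.$$
The window is a Schwartz function if and only if $\tau(r)=O(r^{-\infty})$. Moreover,
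\begin{equation}\label{eq:tail}
\|\cA g\|_{L^2(|\zeta|>3r)}\le2\tau(r)+O(r^{-\infty}).
\end{equation}
Indeed, $g_1=\int_{|q|\le r}G(q)\rho(q)\varphi\,dq$ satisfies $\|g_1\|\le1$ and $\|g-g_1\|\le\tau(r)$. Hence $\|\cA g-\cA g_1\|_2\le2\tau(r)$, while $|\cA g_1(\zeta)|\le|B(0,r)|e^{-\pi(|\zeta|-2r)^2/2}$ for $|\zeta|>2r$.

For a Borel set $\Omega\subset\R^{2d}$ let $P_\Omega=V_g^*1_\Omega V_g$. This operator is self-adjoint, and it is compact if $\Omega$ is bounded. We have $P_{\R^{2d}}=\Id$ and $\|P_\Omega f\|\le\|V_gf\|_{L^2(\Omega)}$.

Two classical theorems are needed for Schwartz windows.

\begin{mainthm}[Bernstein \cite{Boas}]\label{thm:bern}
If $F$ is bounded on $\R^n$ and is entire of exponential type at most $T$ in each variable, then $\|\partial_jF\|_\infty\le T\|F\|_\infty$ for every $j$.
\end{mainthm}

\begin{mainthm}[Hardy, see \cite{FS}]\label{thm:hardy}
If a function on $\R^n$ and its Fourier transform are both bounded by $Ce^{-a|z|^2}$ with $a>\pi$, then the function is zero.
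\end{mainthm}

\subsection{Reference Atoms}

Fix numbers $a_k\ge k$ and $r_k\ge2a_k$ such that
\begin{equation}\label{eq:radii}
\tau(a_k)\le k^{-2},\qquad \|V_gu\|_{L^2(|z|>r_k-2a_k)}\le k^{-2}\quad\text{for }u\in\{g,\varphi\}.
\end{equation}
We call a sequence $(p_k,\Omega_k)$ \emph{admissible} if the $\Omega_k$ are pairwise disjoint bounded Borel sets and $\Omega_k\supset B(p_k,r_k)$. Write $P_k=P_{\Omega_k}$. By \eqref{eq:radii},
\begin{equation}\label{eq:adm}
\|(\Id-P_k)\rho(p_k)\rho(z)u\|\le k^{-2}\qquad\text{for }|z|\le2a_k,\ u\in\{g,\varphi\}.
\end{equation}

Let $\mathcal G=\{\rho(z)\varphi:z\in\mathbb Q^{2d}\}$. Given an admissible sequence, we say that $f$ \emph{contains the reference} $\psi\in\mathcal G$ if there are an infinite set $\cK\subset\mathbb N$ and numbers $\epsilon_k\in[1/k,1]$ such that
\begin{equation}\label{eq:ref}
\|V_g(f-\epsilon_k\rho(p_k)\psi)\|_{L^2(\Omega_k)}=o(\epsilon_k)\qquad(k\to\infty,\ k\in\cK).
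\end{equation}

\begin{lemma}\label{lem:generic}
For every admissible sequence there is a prevalent and residual Borel set all of whose elements contain every reference $\psi\in\mathcal G$.
\end{lemma}

\begin{proof}
Let $\psi_1,\psi_2,\dots$ list each element of $\mathcal G$ infinitely often. Let $U_j$ be the set of $f$ for which there are $k\ge j$ and $\epsilon\in[1/k,1]$ with
$$\|V_g(f-\epsilon\rho(p_k)\psi_j)\|_{L^2(\Omega_k)}<\epsilon/j.$$
This set is open. Since the $\Omega_k$ are disjoint, $\|V_gf_0\|_{L^2(\Omega_k)}\to0$ for every $f_0$. Thus, for any $\epsilon\in(0,1]$, we have $f_0+\epsilon\rho(p_k)\psi_j\in U_j$ for large $k$, and $U_j$ is dense. So $\mathcal U=\liminf_jU_j$ is a residual Borel set, and its elements contain every reference.

Let $k_j$ be independent and uniformly distributed on $\{16^j+1,\dots,2\cdot16^j\}$, and put
$$v=\sum_{j\ge1}2^{-j}\rho(p_{k_j})\psi_j.$$
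The law of $v$ is compactly supported. Fix $f_0$. The vector $f_j=f_0+v-2^{-j}\rho(p_{k_j})\psi_j$ is independent of $k_j$ and has norm at most $\|f_0\|+1$. By disjointness,
$$\mathbb E\,\|V_gf_j\|^2_{L^2(\Omega_{k_j})}\le16^{-j}(\|f_0\|+1)^2.$$
By Markov's inequality, the probability that $f_0+v\notin U_j$ is $O(j^24^{-j})$. The Borel--Cantelli lemma gives $f_0+v\in\mathcal U$ almost surely.
\end{proof}

The next lemma shows that a competitor contains the same atoms, up to a phase.

\begin{lemma}\label{lem:ident}
Suppose that $f$ satisfies \eqref{eq:ref}, and that $h\in L^2(\R^d)$ satisfies $\int_{\Omega_k}|D|=O(k^{-3})$. Then there is a constant $c$ with $|c|=1$ such that, along a subsequence of $\cK$,
$$\epsilon_k^{-1}\rho(-p_k)P_kf\to\psi,\qquad \epsilon_k^{-1}\rho(-p_k)P_kh\to c\psi\qquad\text{in }L^2(\R^d).$$
\end{lemma}

\begin{proof}
The first limit follows from \eqref{eq:ref} and $\|(\Id-P_k)\rho(p_k)\psi\|\le\|V_g\psi\|_{L^2(|z|\ge r_k)}\to0$. For the second, put
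$$H_k=\epsilon_k^{-1}1_{\Omega_k-p_k}V_g(\rho(-p_k)h),\qquad h_k=V_g^*H_k=\epsilon_k^{-1}\rho(-p_k)P_kh.$$
Since $\big||V_gf|-|V_gh|\big|^2\le|D|$ and $\epsilon_k\ge1/k$, the hypotheses give $|H_k|\to|V_g\psi|$ in $L^2$. In particular, the $H_k$ are bounded in $L^2$ and have uniformly small tails. The operators $V_g^*1_{B(0,r)}$ are compact, so a subsequence of $h_k$ converges to some $h_\infty$.

For $|z|\le k$, estimate \eqref{eq:adm} gives
$$H_k(z)-V_gh_k(z)=\epsilon_k^{-1}\langle h,(\Id-P_k)\rho(p_k)\rho(z)g\rangle=O(1/k).$$
Hence $H_k\to V_gh_\infty$ pointwise, and therefore $|V_gh_\infty|=|V_g\psi|$.

Since $\cA g(0)=1$, identity \eqref{eq:moyal} shows that $\cA h_\infty=\cA\psi$ near the origin. Fix $\zeta\neq0$. As $t\mapsto\rho(t\zeta)$ is a unitary group, $t\mapsto\cA h_\infty(t\zeta)$ is the characteristic function of a probability measure. Near $t=0$ it agrees with $\cA\psi(t\zeta)$, the characteristic function of a normal law. The two measures have the same moments, and a normal law is determined by its moments. Thus $\cA h_\infty=\cA\psi$ everywhere, and $h_\infty=c\psi$ with $|c|=1$.
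\end{proof}

\section{Main Results}\label{sec:3}

\subsection{Windows Outside the Schwartz Class}

In this subsection $g$ is not a Schwartz function. Fix $\eta\in(0,1/2)$. We treat two cases together: the case $n=2d$, with no further assumption, and the case $n=d$, in which $\hat g$ is assumed to be rapidly decreasing. Put $\nu=n+(d+1)\eta$.

In the case $n=d$, Plancherel's theorem in the variable $x$ and the Cauchy--Schwarz inequality give, for every $N\ge0$,
\begin{equation}\label{eq:strip}
\int|\omega|^N\big(|G|^2+|\cA g|^2\big)\,dx\,d\omega<\infty,\qquad |G(x,\omega)|\le C_N(1+|\omega|)^{-N}.
\end{equation}
Let $\mathcal V=\R^{2d}$ if $n=2d$, and $\mathcal V=\{q=(x,\omega):|\omega|\le|q|^\eta\}$ if $n=d$. In both cases, for $r\ge1$,
\begin{equation}\label{eq:V}
|\mathcal V\cap B(0,r)|\le Cr^{n+d\eta},\qquad \|G\|_{L^2(q\notin\mathcal V,\ |q|>r)}=O(r^{-\infty}).
\end{equation}

We first choose the positions of the reference atoms.

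\begin{lemma}\label{lem:select}
There are $s>0$ and an unbounded set of points $p$ for which $\mu=|G(-p)|$ satisfies
\begin{equation}\label{eq:select}
\mu\ge|p|^{-s},\qquad \sup_{|q|\ge|p|/2}|G(q)|\le2^s\mu,\qquad \tau(|p|)^2\le C\mu^2|p|^\nu.
\end{equation}
\end{lemma}

\begin{proof}
There is $s_0>0$ such that $\tau(R_0)\ge R_0^{-s_0}$ for arbitrarily large $R_0$. Fix a large such $R_0$. Put $R_j=2^jR_0$ and $G^*(r)=\sup_{|q|\ge r}|G(q)|$. If $\tau(R_j)^2>G^*(R_j)^2R_j^\nu$, then by \eqref{eq:V}
$$\tau(R_j)^2-\tau(R_{j+1})^2\le CG^*(R_j)^2R_j^{n+d\eta}+R_j^{-2s_0-\eta}\le C\tau(R_0)^2R_j^{-\eta}.$$
The sum of the right-hand sides over all $j$ is less than $\frac34\tau(R_0)^2$. Since $\tau\to0$, the assumed inequality fails for a first index $j$. For $R=R_j$ we obtain
$$\tau(R)^2\le G^*(R)^2R^\nu,\qquad \tau(R)\ge\tfrac12\tau(R_0)\ge\tfrac12R^{-s_0}.$$
With $s=s_0+\nu/2+1$, it follows that $G^*(R)\ge\frac12R^{1-s}$.

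Let $-p$ be a point where $|G(q)|\min(1,|q|/R)^s$ attains its maximum. Then
$$\mu\min(1,|p|/R)^s\ge G^*(R)\ge\tfrac12R^{1-s}.$$
This gives the first inequality in \eqref{eq:select}. Since $\mu\le1$, it also shows that $|p|\to\infty$ as $R_0\to\infty$. The second inequality follows from maximality.

If $|p|\ge R$, then $\tau(|p|)^2\le\tau(R)^2\le\mu^2R^\nu\le\mu^2|p|^\nu$. If $|p|<R$, then $G^*(R)\le\mu(|p|/R)^s$, and $|G(q)|\le\mu(|p|/|q|)^s$ for $|q|\le R$. By \eqref{eq:V} and $2s>\nu$,
$$\tau(|p|)^2\le\mu^2|p|^{2s}R^{\nu-2s}+C\mu^2|p|^{n+d\eta}+O(|p|^{-\infty})\le C\mu^2|p|^\nu.$$
This proves the third inequality.
\end{proof}

Near $p$ we shall sample on a lattice $\cL$. Let $\cL^\circ=\{\xi:\sigma(\lambda,\xi)\in\Z\text{ for all }\lambda\in\cL\}$ be its dual. We call $\cL$ \emph{$\delta$-fine} if it has a basis whose lengths add up to at most $\delta$. If $\delta\le1$, then distinct points of $\cL^\circ$ are at distance at least $1$. The aliasing error is measured by
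$$E(p,\cL)=\int|\cA g(\zeta)|^2\sum_{\xi\in\cL^\circ\setminus\{0\}}e^{-\pi|\zeta-p-\xi|^2}\,d\zeta.$$
For $W\in GL(n,\R)$ and $M\ge1$, let $\cL(p,M,W)$ be the lattice whose dual is
$$MW\Z^{2d}\quad\text{if }n=2d,\qquad\qquad MW\Z^d\times|p|^{2\eta}\Z^d\quad\text{if }n=d.$$
If $M\ge|p|^{1+3\eta}$ and $W$ stays in a compact set, then this lattice is $|p|^{-\eta}$-fine for large $|p|$.

The next lemma uses an elementary averaging in the spirit of Siegel's mean value theorem \cite{Siegel}. It is this averaging that allows the window to have arbitrarily slow decay.

\begin{lemma}\label{lem:alias}
Let $\mathcal C\subset GL(n,\R)$ be compact, and let $p$ be a sufficiently distant point from Lemma~\ref{lem:select}. Let $M=\kappa|p|^{1+3\eta}$, where $\kappa\ge1$ if $n=2d$ and $\kappa=1$ if $n=d$. Then
$$\int_{\mathcal C}E\big(p,\cL(p,M,W)\big)\,dW\le C\kappa^{-n}\mu^2|p|^{-\eta}.$$
\end{lemma}

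\begin{proof}
Let $0\ne j\in\Z^n$. The image of Lebesgue measure on $\mathcal C$ under $W\mapsto Wj$ has density at most $C|j|^{-n}$, as one sees by rotating $j$ onto the first axis. It is supported where $c|j|\le|\xi|\le|j|/c$. The sum of these densities over $j$ is bounded and vanishes for $|\xi|<c$. Therefore, for $F\ge0$ on $\R^n$,
\begin{equation}\label{eq:siegel}
\int_{\mathcal C}\sum_{j\in\Z^n\setminus\{0\}}F(MWj)\,dW\le CM^{-n}\int_{|\xi|\ge cM}F(\xi)\,d\xi.
\end{equation}

Apply this to all terms of $E$ if $n=2d$, and to the terms in which the second component of $\xi$ vanishes if $n=d$. The resulting Gaussian integral over $|\xi|\ge cM$ is bounded for all $\zeta$, and it is $O(|p|^{-\infty})$ for $|\zeta|\le3|p|$. By \eqref{eq:tail} and \eqref{eq:select}, these terms contribute at most
$$CM^{-n}\big(\tau(|p|)^2+O(|p|^{-\infty})\big)\le C\kappa^{-n}\mu^2|p|^{(d+1-3n)\eta}\le C\kappa^{-n}\mu^2|p|^{-\eta}.$$

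Suppose now that $n=d$, and denote second components by a double prime. The remaining terms have $|\xi''|\ge|p|^{2\eta}$. From \eqref{eq:strip} and $\mu\ge|p|^{-s}$ we get $|p''|\le|p|^\eta$. Hence the sum of the remaining Gaussians is $O(|p|^{-\infty})$ where $|\zeta''|\le|p|^{2\eta}/2$. Elsewhere it is bounded, and the integral of $|\cA g|^2$ over that region is $O(|p|^{-\infty})$ by \eqref{eq:strip}. Since $\mu\ge|p|^{-s}$, the lemma follows.
\end{proof}

Choose points $p_k$ from Lemma~\ref{lem:select} that tend to infinity so fast that
\begin{equation}\label{eq:fast}
\begin{gathered}
|p_{k+1}|\ge4|p_k|,\qquad \max(k^6,2r_k)\le|p_k|^\eta\le|p_k|/4,\\
|B(0,r_k)|\,\varpi(|p_k|^{-\eta})\le k^{-3}.
\end{gathered}
\end{equation}
Put $\mu_k=|G(-p_k)|$ and $\Omega_k=B(p_k,r_k)$. The sequence $(p_k,\Omega_k)$ is admissible.

\begin{proposition}\label{prop:rough}
Suppose that for all large $k$ the set $\Lambda$ contains $\cL_k\cap B(p_k,|p_k|^\eta)$, where $\cL_k$ is a $|p_k|^{-\eta}$-fine lattice and $E(p_k,\cL_k)=O(\mu_k^2k^{-4})$. Then $\Lambda$ determines every $f$ which contains the reference $\varphi$.
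\end{proposition}

\begin{proof}
Let $h$ be such that $D=0$ on $\Lambda$. By \eqref{eq:cont} and \eqref{eq:fast}, we have $\int_{\Omega_k}|D|=O(k^{-3})$. We pass to the subsequence given by Lemma~\ref{lem:ident}. That lemma and \eqref{eq:adm} give, uniformly for $|z|\le2a_k$,
\begin{equation}\label{eq:local}
\begin{aligned}
\epsilon_k^{-1}V_\varphi(\rho(-p_k)f)(z)&=\cA\varphi(z)+o(1),\\
\epsilon_k^{-1}V_\varphi(\rho(-p_k)h)(z)&=c\,\cA\varphi(z)+o(1).
\end{aligned}
\end{equation}

\emph{Step 1: the samples control the fringes.} Fix $u\in\R^{2d}$ and put
$$\Phi_k(y)=e^{2\pi i\sigma(y-p_k-u,\,p_k)}e^{-\pi|y-p_k-u|^2}.$$
The function $D\Phi_k$ is continuous and has Gaussian decay, and
$$|(D\Phi_k)^\sim(\xi)|\le\int|\widetilde D(\zeta)|e^{-\pi|\zeta-p_k-\xi|^2}d\zeta.$$
Since $\widetilde D\in L^1$, these numbers are summable over $\cL_k^\circ$. So the Poisson summation formula holds:
$$\operatorname{vol}(\cL_k)\sum_{\lambda\in\cL_k}(D\Phi_k)(\lambda)=\int D\Phi_k+\sum_{\xi\in\cL_k^\circ\setminus\{0\}}(D\Phi_k)^\sim(\xi).$$
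The left-hand side is $O(|p_k|^{-\infty})$, because $D$ vanishes at the points of $\cL_k$ in $B(p_k,|p_k|^\eta)$. By \eqref{eq:D} and the Cauchy--Schwarz inequality, the last sum is at most $C\|S\|_2E(p_k,\cL_k)^{1/2}$ in modulus. Hence
\begin{equation}\label{eq:fringe}
\int D\Phi_k=O(\mu_kk^{-2}).
\end{equation}

\emph{Step 2: an exact formula.} Write $p=p_k$. For $v\in L^2(\R^d)$ put $Qv=V_\varphi v\cdot\overline{V_{\rho(-p)\varphi}v}$. By \eqref{eq:moyal}, we have $(Qv)^\sim=\cA v\cdot\overline\Gamma$, where $\Gamma$ does not depend on $v$ and $|\Gamma(\zeta)|^2=e^{-\pi|\zeta-p|^2}$. Plancherel's theorem and \eqref{eq:D} give
\begin{align*}
\int(Qf-Qh)(q+p+u)\overline{Qg(q)}\,dq&=\int\widetilde D(\zeta)e^{-\pi|\zeta-p|^2}e^{-2\pi i\sigma(p+u,\zeta)}d\zeta\\
&=\int D\Phi_k.
\end{align*}
Define
$$X_k=V_\varphi(\rho(-p)f)\,\overline{V_\varphi f}-V_\varphi(\rho(-p)h)\,\overline{V_\varphi h},\qquad G_k=\mu_k^{-1}V_\varphi(\rho(p)g).$$
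By \eqref{eq:weyl},
$$(Qf-Qh)(q+p)=e^{2\pi i\sigma(p,q)}X_k(q),\qquad Qg(q)=\mu_ke^{2\pi i\sigma(p,q)}G(q)\overline{G_k(q)}.$$
Thus \eqref{eq:fringe} and $\epsilon_k\ge1/k$ imply
\begin{equation}\label{eq:conv}
\epsilon_k^{-1}\int X_k(q+u)\,\overline{G(q)}\,G_k(q)\,dq\to0.
\end{equation}

\emph{Step 3: passage to the limit.} We have $|G_k(q)|=|G(q-p_k)|/\mu_k$. So $|G_k(0)|=1$, and \eqref{eq:select} gives
\begin{equation}\label{eq:two}
|G_k(q)|\le2^s\ \text{ if }|q-p_k|\ge\tfrac12|p_k|,\qquad |G(q)G_k(q)|\le2^s|G(q-p_k)|\ \text{ if }|q|\ge\tfrac12|p_k|.
\end{equation}
Every $q$ satisfies at least one of these two conditions. By Montel's theorem we may assume that $G_k$ converges locally uniformly to a bounded continuous function $G_\infty$ with $|G_\infty(0)|=1$. This choice of subsequence does not depend on $u$. Take $k\ge|u|$, and split the integral in \eqref{eq:conv} into three regions.

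First consider the region where $|q|>a_k$ and $|q-p_k|>a_k$. By \eqref{eq:two}, the $L^2$ norm of $GG_k$ there is at most $2^{s+1}\tau(a_k)=O(k^{-2})$. Since $\|X_k\|_2\le\|f\|^2+\|h\|^2$, this region contributes $O(1/k)$.

Next consider $|q-p_k|\le a_k$. The $L^2$ norm of $GG_k$ there is at most $2^s$. By \eqref{eq:local}, both $|V_\varphi f(q+u)|$ and $|V_\varphi h(q+u)|$ are $O(\epsilon_k)$. The other factors in $X_k(q+u)$ have modulus $|V_\varphi f(q+u+p_k)|$ and $|V_\varphi h(q+u+p_k)|$. Their $L^2$ norms over this region tend to zero, because $|q+u+p_k|\ge|p_k|$. So this region contributes $o(1)$.

Finally consider $|q|\le a_k$. Put $w=f-\bar ch$ and $X=\cA\varphi\cdot\overline{V_\varphi w}$. By \eqref{eq:local},
$$|\epsilon_k^{-1}X_k-X|\le o(1)\big(|V_\varphi f|+|V_\varphi h|\big)\qquad\text{on }B(u,a_k).$$
Dominated convergence now turns \eqref{eq:conv} into
$$\int X(q+u)\,\overline{G(q)}\,G_\infty(q)\,dq=0\qquad\text{for every }u\in\R^{2d}.$$

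The function $G\overline{G_\infty}$ lies in $L^2$. It is not zero, because $G_\infty\ne0$ near the origin and $G\ne0$ on a dense set. Hence $\widetilde X$ vanishes on a set of positive measure. But $X$ has Gaussian decay, so $\widetilde X$ is real analytic. Therefore $X=0$ and $w=0$, that is, $h=cf$.
\end{proof}

\subsection{Schwartz Windows}

For a Schwartz window the tail may be far smaller than the errors allowed above. We therefore use all the samples outside a large ball. The first lemma adapts a classical sampling argument of Beurling \cite{Beurling}.

\begin{lemma}\label{lem:sampling}
Let $\gamma>1$ and $\dist(z,\Lambda)=O(|z|^{-\gamma})$, and suppose that $D=0$ on $\Lambda$. There is $c_0>0$ such that, for all large $|z|$,
$$|D(z)|\le3\int_{|\zeta|>c_0|z|^\gamma}|\widetilde D(\zeta)|\,d\zeta+C\exp\Big(-\frac{c_0|z|^{1+\gamma}}{4d}\Big).$$
\end{lemma}

\begin{proof}
Put $K=c_0|z|^\gamma$, $l=|z|/(4d)$ and $e_0=\int_{|\zeta|>K}|\widetilde D|$. Let
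$$D_0(z')=\int_{|\zeta|\le K}\widetilde D(\zeta)e^{-2\pi i\sigma(z',\zeta)}d\zeta,$$
so that $|D-D_0|\le e_0$. For large $|z|$ we have $Kl\ge1$, and the bounded function
$$F(u)=D_0(z+lu)\prod_{j=1}^{2d}\Big(\frac{\sin3u_j}{3u_j}\Big)^{\lceil Kl\rceil}$$
has exponential type at most $13Kl$ in each variable. Outside the cube $[-1,1]^{2d}$ it is at most $\|\widetilde D\|_1e^{-Kl}$ in modulus.

If $u$ is in the cube, then $|z+lu|\ge|z|/2$. So there is $u'$ with $z+lu'\in\Lambda$ and $|u-u'|\le C|z|^{-\gamma}/l$. Then $|F(u')|\le e_0$, and Theorem~\ref{thm:bern} gives $|F(u)|\le e_0+Cc_0\|F\|_\infty$. Choose $c_0$ with $Cc_0\le1/2$. It follows that $\|F\|_\infty\le\max(2e_0,\|\widetilde D\|_1e^{-Kl})$. Since $|D(z)|\le|F(0)|+e_0$, the lemma is proved.
\end{proof}

\begin{proposition}\label{prop:smooth}
Let $g$ be a Schwartz function and $\gamma>1$. There is an admissible sequence such that every $\Lambda$ with $\dist(z,\Lambda)=O(|z|^{-\gamma})$ determines every $f$ which contains all references $\psi\in\mathcal G$.
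\end{proposition}

\begin{proof}
\emph{Step 1: the admissible sequence.} Fix $N$ with $N(\gamma-1)\ge2d(1+\gamma)+1$. By \eqref{eq:moyal}, the function $|\cA g|^2$ equals its own transform; this observation underlies \cite{Janssen}. By Theorem~\ref{thm:hardy}, there are arbitrarily distant points $\zeta_0$ with $|\cA g(\zeta_0)|\ge e^{-2|\zeta_0|^2}$. Let $p$ maximize $|\zeta|^N|\cA g(\zeta)|$ over $|\zeta|\ge|\zeta_0|$. The function $r^{-N}e^{2r^2}$ increases for large $r$. So, with $R=|p|$ and $\mu=|\cA g(p)|$,
\begin{equation}\label{eq:record}
\mu\ge e^{-2R^2},\qquad |\cA g(\zeta)|\le\mu\,(R/|\zeta|)^N\quad\text{for }|\zeta|\ge R.
\end{equation}

Define $y$ by $\sigma(z,y)=z\cdot p/R^2$ for all $z$. Then $|y|=1/R$, $y\cdot p=0$ and $\sigma(p,y)=1$. The line $p+\R y$ is tangent to the sphere of radius $R$, so
$$\Theta(t)=\overline{\cA g(p+ty)}\,\big/\,\overline{\cA g(p)}$$
satisfies $|\Theta|\le1=\Theta(0)$. Since $\cA g(-\zeta)=\overline{\cA g(\zeta)}$, replacing $p$ by $-p$ preserves \eqref{eq:record} and conjugates $\Theta$. We may therefore assume that
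\begin{equation}\label{eq:sign}
\operatorname{Im}\Theta(1/2)\ge0.
\end{equation}

We choose such points $p_k$, with data $R_k,\mu_k,y_k,\Theta_k$, together with radii $L_k$, starting from $L_0=1$. Given $L_{k-1}$, put $I_k=P_{B(0,L_{k-1})}$. This operator is compact, and $\rho(\zeta)\to0$ weakly at infinity. So we can choose $p_k$ with $R_k>\max(k^2,L_{k-1}+r_k)$ and
\begin{equation}\label{eq:inner}
\|I_k\rho(\zeta)I_k\|\le k^{-2}\qquad\text{for }|\zeta|\ge R_k-1.
\end{equation}
Next choose $\delta_k>0$ such that
\begin{equation}\label{eq:delta}
R_k\delta_k\le\mu_kk^{-2},\qquad |\cA g(\zeta)-\cA g(\zeta')|\le\mu_kk^{-2}\quad\text{for }|\zeta-\zeta'|\le\delta_k.
\end{equation}
Let $T_{k,t}$ be the average of $\rho(\zeta)$ over $B(p_k+ty_k,\delta_k)$. It is a Hilbert--Schmidt operator of operator norm at most $1$, and it depends norm-continuously on $t$. Since $P_{B(0,L)}\to\Id$ strongly, we can choose $L_k>\max((k+1)^3,R_k+r_k)$ so that $O_k=\Id-P_{B(0,L_k)}$ satisfies
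\begin{equation}\label{eq:outer}
\|O_kT_{k,t}\|+\|T_{k,t}O_k\|\le k^{-2}\qquad\text{for }|t|\le k.
\end{equation}
Put $\Omega_k=B(0,L_k)\setminus B(0,L_{k-1})$. The sequence $(p_k,\Omega_k)$ is admissible, and $I_k+P_k+O_k=\Id$.

\emph{Step 2: decay of $D$.} Let $f$ contain all references, and let $h$ be such that $D=0$ on $\Lambda$. Since $|\widetilde D|\le C|\cA g|$, Lemma~\ref{lem:sampling} gives $D(z)=O(|z|^{-\infty})$. In particular $\int_{\Omega_k}|D|=O(k^{-3})$.

Fix a Schwartz function $\chi_0$ on $\R$ with $\hat\chi_0=1$ on $[-1,1]$. Choose $\theta\in(0,1)$ so that $\chi(t)=\theta\chi_0(\theta t)$ satisfies $\|\chi'\|_1\le1$. For large $k$ and $|z|\ge\theta R_k$ we have $c_0|z|^\gamma\ge R_k$. Lemma~\ref{lem:sampling} and \eqref{eq:record} then give
$$|D(z)|\le C\mu_kR_k^N|z|^{\gamma(2d-N)}+C\exp\big(-c_0|z|^{1+\gamma}/(4d)\big).$$
We integrate this bound, using the choice of $N$, the inequality $1+\gamma>2$, and $\mu_k\ge e^{-2R_k^2}$. The result is
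\begin{equation}\label{eq:far}
\int_{|z|\ge\theta R_k}|D|\le C\mu_k/R_k\le C\mu_kk^{-2}.
\end{equation}

\emph{Step 3: the interference term.} Fix $\psi\in\mathcal G$, and pass to the subsequence given by Lemma~\ref{lem:ident}. Put
$$\Sigma_k(t)=\epsilon_k^{-1}\big(\langle f,T_{k,t}f\rangle-\langle h,T_{k,t}h\rangle\big).$$
This is $\epsilon_k^{-1}$ times the average of $S$ over $B(p_k+ty_k,\delta_k)$.

Insert $\Id=I_k+P_k+O_k$ on both sides of $T_{k,t}$. For $|t|\le k$, the terms containing $O_k$ and the terms containing $I_k$ twice contribute $O(1/k)$, by \eqref{eq:inner} and \eqref{eq:outer}. Every other term contains $P_kf$ or $P_kh$, and these have norm $O(\epsilon_k)$. So $\Sigma_k$ is uniformly bounded on $[-k,k]$. It is $O(k)$ everywhere, and hence $|\Sigma_k(t)|\le C(1+|t|)$.

Now fix $t$. Since $I_kf\to f$, Lemma~\ref{lem:ident} shows that the part of $\Sigma_k(t)$ which comes from $f$ equals
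$$\langle\rho(p_k)\psi,T_{k,t}f\rangle+\langle f,T_{k,t}\rho(p_k)\psi\rangle+\epsilon_k\langle\rho(p_k)\psi,T_{k,t}\rho(p_k)\psi\rangle+o(1).$$
The second and third terms tend to zero, because $V_\psi f$ and $\cA\psi$ vanish at infinity. By \eqref{eq:weyl}, the first term is the average of $e^{\pi i\sigma(p_k,w)}\langle\psi,\rho(w)f\rangle$ over $w\in B(ty_k,\delta_k)$. It tends to $e^{\pi it}\langle\psi,f\rangle$. The same computation applies to $h$, with $c\psi$ in place of $\psi$. Therefore
\begin{equation}\label{eq:Sigma}
\Sigma_k(t)\to be^{\pi it},\qquad b=\langle\psi,f\rangle-c\langle\psi,h\rangle.
\end{equation}

\emph{Step 4: the interference term vanishes.} Let $D_k=D1_{B(0,\theta R_k)}$, and put
$$Z_k(t)=\frac{\widetilde D_k(p_k+ty_k)}{\epsilon_k\overline{\cA g(p_k)}}.$$
On $B(p_k+ty_k,\delta_k)$, both $\widetilde D_k$ and $\cA g$ vary by $O(\mu_kk^{-2})$, by \eqref{eq:delta}. Also $|\widetilde D-\widetilde D_k|=O(\mu_kk^{-2})$, by \eqref{eq:far}. Averaging $\widetilde D=S\overline{\cA g}$ over this ball gives, uniformly in $t$,
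$$Z_k(t)=\Sigma_k(t)\Theta_k(t)+O(1/k).$$
By \eqref{eq:Sigma} and \eqref{eq:sign},
$$\liminf|Z_k(1/2)-Z_k(0)|=|b|\liminf|i\Theta_k(1/2)-1|\ge|b|.$$

On the other hand, $|\sigma(z,y_k)|\le\theta$ on the support of $D_k$. So $Z_k$ is the Fourier transform of a finite measure on $[-\theta,\theta]$, and $Z_k=Z_k*\chi$. We have $|Z_k(t)|\le C(1+|t|)$, and $\limsup|Z_k(t)|\le|b|$ for each $t$. Fatou's lemma gives
$$\limsup|Z_k(1/2)-Z_k(0)|\le|b|\int|\chi(t+1/2)-\chi(t)|\,dt\le|b|/2.$$
Hence $b=0$, and $|\langle f,\psi\rangle|=|\langle h,\psi\rangle|$.

This holds for every $\psi\in\mathcal G$, so $|V_\varphi f|=|V_\varphi h|$ by continuity. Since $\cA\varphi$ has no zeros, \eqref{eq:moyal} gives $\cA f=\cA h$. Thus $h=e^{i\alpha}f$.
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[of Theorem~\ref{thm:sparse}]
We have $|V_gf(x,\omega)|=|V_{\hat g}\hat f(\omega,-x)|$, and the Fourier transform preserves prevalent sets and residual sets. So in the second statement we may assume that $\hat g$ is rapidly decreasing. Take $n=2d$ for the first statement and $n=d$ for the second. Choose $\eta\in(0,1/2)$ with $7n\eta\le\varepsilon$, and choose $p_k$ as in \eqref{eq:fast}.

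Put $\cL_k=\cL(p_k,|p_k|^{1+3\eta},W)$. Since $|p_k|^\eta\ge k^6$, Lemma~\ref{lem:alias} gives
\begin{equation}\label{eq:sum}
\int_{\mathcal C}\sum_{k\ge k_0}k^4\mu_k^{-2}E(p_k,\cL_k)\,dW<\infty
\end{equation}
for every compact $\mathcal C\subset GL(n,\R)$ and some $k_0=k_0(\mathcal C)$. So for almost every $W$ we have $E(p_k,\cL_k)=O(\mu_k^2k^{-4})$. Fix such a $W$ and let
$$\Lambda=\bigcup_k\big(\cL_k\cap B(p_k,|p_k|^\eta)\big).$$
By Proposition~\ref{prop:rough} and Lemma~\ref{lem:generic}, the set $\Lambda$ determines almost every signal.

The $k$-th patch has $O(|p_k|^{2d(1+4\eta)})$ points if $n=2d$, and $O(|p_k|^{d(1+7\eta)})$ points if $n=d$. It lies outside $B(0,|p_k|/2)$, and $|p_k|$ grows at least geometrically. Hence $\Lambda$ has $O(R^{n+\varepsilon})$ points in $B(0,R)$.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:all}]
The second statement follows from Proposition~\ref{prop:smooth} and Lemma~\ref{lem:generic}. Since $\dist(z,A\Lambda_\gamma)=O(|z|^{-\gamma})$ for every $A$, it implies the first statement for Schwartz windows.

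Now let $g$ not be a Schwartz function. Take $n=2d$ and $\eta\in(0,1/2)$ with $1+3\eta<\gamma$, and choose $p_k$ as in \eqref{eq:fast}. The dual of $M^{-1}A\Z^{2d}$ is $MW\Z^{2d}$, where $W=JA^{-T}$ for a fixed orthogonal matrix $J$. The map $A\mapsto W$ is a diffeomorphism of $GL(2d,\R)$, so it preserves null sets.

We sum the bound of Lemma~\ref{lem:alias} over all $M=2^{\gamma j}\ge|p_k|^{1+3\eta}$. The factors $\kappa^{-n}$ form a geometric series. Arguing as in \eqref{eq:sum}, we find that for almost every $A$
$$E(p_k,2^{-\gamma j}A\Z^{2d})=O(\mu_k^2k^{-4}),$$
uniformly over these $j$.

Fix such an $A$. For large $k$, choose $j$ with $2^{j+1/2}\le|A^{-1}p_k|<2^{j+3/2}$. Then $2^{\gamma j}\ge|p_k|^{1+3\eta}$, and $A^{-1}B(p_k,|p_k|^\eta)$ lies in the annulus $2^j\le|z|\le2^{j+2}$. So $A\Lambda_\gamma$ contains $2^{-\gamma j}A\Z^{2d}\cap B(p_k,|p_k|^\eta)$. Proposition~\ref{prop:rough} and Lemma~\ref{lem:generic} complete the proof. Only large $k$ are used, so any bounded part of the set may be removed.
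\end{proof}

\begin{remark}\label{rem:sharp}
If $V_gu=0$ on $\Lambda$ for some $u\ne0$, then $\Lambda$ determines no signal, because $f$ and $f+tu$ have the same samples for all $t$. This shows that two of our hypotheses are needed. Let $d=1$.

First, the second statement of Theorem~\ref{thm:sparse} does not extend to the Gaussian window. A set with $O(R^\beta)$ points in $B(0,R)$, where $\beta<2$, is the zero set of an entire function of order less than $2$. Such a function is the Bargmann transform of some $u\in L^2(\R)$.

Second, the second statement of Theorem~\ref{thm:all} fails for $\gamma=1$. For $g(t)=1/\cosh\pi t$ we have the classical formula
$$\cA g(x,\omega)=\int_\R\frac{2e^{-2\pi i\omega t}\,dt}{\cosh2\pi t+\cosh\pi x}=\frac{2\sin\pi x\omega}{\sinh\pi x\,\sinh\pi\omega}.$$
So $V_gg$ vanishes on the hyperbolas $x\omega\in\Z\setminus\{0\}$. These contain a locally finite set $\Lambda$ with $\dist(z,\Lambda)=O(1/|z|)$.

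We do not claim that the exponents in Theorem~\ref{thm:sparse} are optimal for each window. We also leave open whether every window whose full spectrogram determines all signals admits a locally finite set that does the same.
\end{remark}

\end{document}
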